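\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\EQO}{\texttt{EQO}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Regret}{\mathrm{Regret}}

\title{Quasi-Optimism without Variances:\\ A Short Proof of Minimax Optimal Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lee and Oh proved that \EQO{}, value iteration with a bonus inversely proportional to the visit count, has minimax optimal regret in tabular reinforcement learning, up to logarithmic factors. We give a short, self-contained proof of their theorem in which no variance appears. The main observation is that two logarithmic transforms of the optimal value function, both close to the identity, satisfy the empirical Bellman equation up to the bonus, one from each side. Quasi-optimism then becomes ordinary optimism, and the regret is controlled by a single one-step inequality. The only concentration tool is Ville's inequality. The algorithm, its parameters and the assumptions are unchanged, and both the fixed-budget and the anytime bounds are recovered with smaller constants.
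\end{abstract}

\section{Introduction}

The minimax regret of episodic tabular reinforcement learning (RL) is $H\sqrt{SAK}$ up to logarithmic factors \citep{jaksch2010,azar2017,domingues2021}. Since \citet{azar2017}, the right dependence on the horizon $H$ has been obtained by one recipe: bound each estimation error by a variance, then show that the variances along a trajectory have a small sum. The second step accounts for much of the length of these proofs.

\citet{lee2025} removed variances from the \emph{algorithm}. Their method, \EQO{} (Exploration via Quasi-Optimism), uses the bonus $c/N(s,a)$ and tolerates value estimates that fall slightly below the optimal values. Their \emph{analysis}, however, still tracks the variances of three families of functions, and each family needs its own telescoping or self-bounding argument. This leaves a natural question: \emph{if the algorithm has no use for variances, does its proof need them?}

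We show that it does not. Our contributions are the following (see also Table~\ref{tab:comparison}).
\begin{itemize}
\item We apply concentration to $\psi_\pm(V^*)$ in place of $V^*$, where $\psi_\pm$ are logarithms of affine functions. The relevant exponential moments are then given \emph{exactly} by the Bellman equation, so there is no second-order term to control. Quasi-optimism follows from the textbook induction for optimism (Section~\ref{sec:quasi}).
\item We bound the regret through one potential function. Its drift is computed from $e^y\ge 1+y$, and no self-bounding inequality has to be solved (Section~\ref{sec:regret}).
\item We obtain Theorems~1 and~2 of \citet{lee2025} at full strength. The constants improve, and a $\log\log(KH)$ term disappears from the fixed-budget bound. No lemma of that paper is used.
\end{itemize}

\begin{table}[ht]
\centering
\caption{Two proofs of the fixed-budget regret bound of \EQO{}.}
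\label{tab:comparison}
\smallskip
\small
\begin{tabular}{lll}
\toprule
 & \citet{lee2025} & This work\\
\midrule
Concentration tools & Freedman; time-uniform Bernstein by peeling & Ville\\
Families of good events & six & three\\
Variances to be summed & of $V^*$, of $V^k-V^*$, of accumulated bonuses & none\\
Supporting lemmas & about twenty & six\\
Constants in the bound & $41$ and $264$ & $39$ and $195$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related Work}

\paragraph{Minimax Regret in Tabular RL.}
The analyses of \citet{azar2017}, \citet{zanette2019} and \citet{zhang2021} concern bonuses built from empirical variances. \citet{zamir2026} use a variance-dependent bonus to remove all logarithmic factors from the leading term of the expected regret in the time-inhomogeneous setting. Our aim is a simpler proof, and we claim no new rate.

\paragraph{Quasi-Optimism.}
The closest work is \citet{lee2025}. The algorithm, the theorems and the notion of quasi-optimism are theirs. So are two ideas that we keep: an induction hypothesis that is a nonlinear function of $V^*$, and charging the regret to a clipped sum of inverse visit counts. Their quadratic correction has the form of the first-order term of our transform (see Section~\ref{sec:quasi}). \citet{lee2026} extend their analysis to general bonus sequences and sub-exponential noise, in terms of sums of variance proxies. They treat the reward and the next optimal value as one random variable, as we do. \citet{schlisselberg2026} prove quasi-optimism for adversarial rewards through the law of total variance. We know of no earlier proof of the regret bound of \EQO{} that dispenses with variances and their proxies.

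\paragraph{Logarithmic and Exponential Transforms.}
Products of affine functions of bounded observations are the betting martingales used for mean estimation \citep{waudby2024}. Related logarithmic transforms underlie the estimators of \citet{catoni2012} and \citet{sakhi2024}. In RL, \citet{odonoghue2021} derives a $1/N$ bonus from an exponential utility in a Bayesian setting, and \citet{fei2021} exponentiate the Bellman equation for risk-sensitive objectives. In those works the transform is part of the method or the objective, while here it occurs only in the proof. Our inequality~\eqref{eq:uniform} is a dual form of the Kullback--Leibler concentration of empirical transitions \citep[see][]{jonsson2020}. We use it in the spirit of the multiplicative changes of measure of \citet{foster2021} and \citet{levy2022}.

\section{Preliminaries}

\subsection{Problem Setting}
The environment is a time-homogeneous Markov decision process with $S$ states $\Scal$, $A$ actions $\Acal$, horizon $H$, transition kernel $P$ and mean reward $r$. In episode $k$, the agent picks a deterministic policy $\pi^k=(\pi^k_h)_{h=1}^H$ and is given an initial state $s_1^k$, which may depend on the past. At step $h$ it plays $a_h^k=\pi_h^k(s_h^k)$, receives a reward $R_h^k$, and moves to $s_{h+1}^k\sim P(\cdot\mid s_h^k,a_h^k)$.

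Let $V_h^\pi$ be the value function of $\pi$, and let $V_h^*$ and $Q_h^*$ be the optimal value and action-value functions. All of them vanish at $h=H+1$, and
\[
Q_h^*=r+PV_{h+1}^*,\qquad V_h^*(s)=\max_a Q_h^*(s,a),\qquad V_h^\pi(s)=(r+PV_{h+1}^\pi)(s,\pi_h(s)).
\]
The quantity of interest is $\Regret(K):=\sum_{k=1}^K\big(V_1^*(s_1^k)-V_1^{\pi^k}(s_1^k)\big)$.

\subsection{Notations}
We write $[n]=\{1,\dots,n\}$ and $Pf(s,a)=\sum_{s'}P(s'\mid s,a)f(s')$, and likewise for other kernels. Scalar maps act on functions pointwise. The $\sigma$-algebra $\Fcal_h^k$ contains the history up to and including $a_h^k$, and $\EE_k:=\EE[\,\cdot\mid\Fcal_1^k]$. For a confidence level $\delta\in(0,1]$, put
\[
\ell_1:=\log\frac{24HSA}{\delta},\qquad
\ell_{1,k}:=\log\frac{24HSA(1+\lfloor\log_2k\rfloor)^2}{\delta},\qquad
\ell_{2,k}:=\log\Big(1+\frac{kH}{SA}\Big).
\]

\section{Algorithm: \EQO{}}

We recall the algorithm of \citet{lee2025}. Its input is a sequence of positive numbers $(c_k)$. Let $N^k(s,a)$ be the number of visits to $(s,a)$, at any step, before episode $k$. Let $\hat r^k(s,a)$ and $\hat P^k(\cdot\mid s,a)$ be the average reward and the empirical next-state distribution over these visits. Starting from $V_{H+1}^k=0$, \EQO{} computes, for $h=H,\dots,1$,
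\[
Q_h^k(s,a)=\min\Big\{\hat r^k(s,a)+\frac{c_k}{N^k(s,a)}+\hat P^kV_{h+1}^k(s,a),\ H\Big\},\qquad
V_h^k(s)=\max_aQ_h^k(s,a),
\]
with $Q_h^k(s,a)=H$ when $N^k(s,a)=0$. It then executes a policy $\pi^k$ that is greedy for $Q^k$.

\section{Theoretical Guarantees}

\subsection{Assumptions}
We work throughout under the two assumptions of \citet{lee2025}.

\begin{assumption}[Boundedness]\label{as:bounded}
For all $s,h,k$, both $V_h^*(s)$ and $R_h^k$ lie in $[0,H]$.
\end{assumption}

\begin{assumption}[Adaptive random reward]\label{as:reward}
For all $h,k$, the conditional mean of $R_h^k$ given $\Fcal_h^k$ is $r(s_h^k,a_h^k)$.
\end{assumption}

The realized return of an episode may exceed $H$, and a reward may be correlated with the history and with the next state. Since rewards are nonnegative, $Q_h^*$, $V_h^\pi$ and $V_h^k$ also take values in $[0,H]$.

\subsection{Regret Bound}

\begin{theorem}[Regret bound]\label{thm:fixed}
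Let $\delta\in(0,1]$ and $K\in\NN$. Run \EQO{} with
$c_k=c:=\max\{7H\ell_1,\ 1.4H\sqrt{K\ell_1/(SA\ell_{2,K})}\}$.
With probability at least $1-\delta$,
\[
\Regret(K)\le 39H\sqrt{SAK\ell_1\ell_{2,K}}+195HS^2A\,\ell_1(1+\ell_{2,K}).
\]
\end{theorem}

\begin{theorem}[Anytime regret bound]\label{thm:anytime}
Let $\delta\in(0,1]$. Run \EQO{} with
$c_k=\max\{7H\ell_{1,k},\ 1.4H\sqrt{k_2\ell_{1,k}/(SA\ell_{2,k_2})}\}$,
where $k_2=2^{\lfloor\log_2k\rfloor}$. With probability at least $1-\delta$, for all $K\in\NN$,
\[
\Regret(K)\le 59H\sqrt{SAK\ell_{1,K}\ell_{2,K}}+195HS^2A\,\ell_{1,K}(1+\ell_{2,K}).
\]
\end{theorem}

\paragraph{Discussion of Theorems~\ref{thm:fixed} and~\ref{thm:anytime}.}
For the same parameters, \citet{lee2025} obtain the leading constants $41$ and $85$. Their second term is $264HS^2A\ell'_{1,K}(1+\ell_{2,K})$, with $\ell'_{1,K}=\log(50HSA(\log(eKH))^2/\delta)$. Since $24/(\log2)^2<50$, we have $\ell_1\le\ell_{1,K}\le\ell'_{1,K}$. Hence the statements above imply theirs.

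\subsection{Regret Analysis}\label{sec:analysis}

This subsection proves the following proposition in full. Theorem~\ref{thm:fixed} is the case $\lambda=H\ell_1/c$, and Theorem~\ref{thm:anytime} needs one more union bound. Appendix~\ref{app:theorems} carries out both substitutions.

\begin{proposition}\label{prop:main}
Let $0<\lambda\le1/7$, and run \EQO{} with $c_k=H\ell_1/\lambda$ for all $k$. With probability at least $1-\delta$, for all $K\in\NN$,
\[
\frac{\Regret(K)}{H}\le 15\lambda K+\frac{20SA\ell_1\ell_{2,K}}{\lambda}+55S^2A\,\ell_1(1+\ell_{2,K}).
\]
\end{proposition}

Write $\ell=\ell_1$, so that $\ell\ge3$. \emph{For the rest of this subsection, all rewards, values and bonuses are divided by $H$.} The policies are unaffected. Rewards and values now lie in $[0,1]$, the estimates are clipped at $1$, and the bonus is $b^k:=\ell/(\lambda N^k)$.

For $v\in[0,2]$, define
\[
\psi_+(v):=\frac1\lambda\log\Big(1+\frac{\lambda v}{1-2\lambda}\Big),\qquad
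\psi_-(v):=-\frac1\lambda\log\Big(1-\frac{\lambda v}{1+2\lambda}\Big).
\]
The point of this choice is that $e^{\lambda\psi_+}$ and $e^{-\lambda\psi_-}$ are \emph{affine}. Both transforms vanish at $0$, and $\psi_\pm'(v)=1/(1\mp\lambda(2-v))$. Therefore
\begin{equation}\label{eq:slope}
0<1-\lambda(2-v)\le\psi_-'(v)\le1\le\psi_+'(v)\le1+1.4\lambda(2-v)\qquad(0\le v\le2),
\end{equation}
and integration gives
\begin{equation}\label{eq:close}
v-1.5\lambda\le\psi_-(v)\le v\le\psi_+(v)\le v+2.1\lambda\qquad(0\le v\le1).
\end{equation}
The regret of episode $k$ will be charged to
\[
U^k:=\min\Big\{1,\ \sum_{h=1}^H\frac{\gamma}{N^k(s_h^k,a_h^k)}\Big\},
\qquad\text{where}\quad \gamma:=\frac\ell\lambda+L,\quad L:=\ell+S\log\frac{3H}{\lambda},
\]
with the convention $\gamma/0=\infty$.

\subsubsection{High-probability Event}

All our concentration statements come from one standard lemma \citep[e.g.,][Lemma~A.4]{foster2021}.

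\begin{lemma}\label{lem:ville}
Let $(Z_t)_{t\ge1}$ be bounded and adapted to a filtration $(\Gcal_t)_{t\ge0}$, and let $x>0$. With probability at least $1-e^{-x}$, for all $n$,
\[
\sum_{t=1}^nZ_t\le\sum_{t=1}^n\log\EE[e^{Z_t}\mid\Gcal_{t-1}]+x.
\]
\end{lemma}
\begin{proof}
The product $\prod_{t\le n}e^{Z_t}/\EE[e^{Z_t}\mid\Gcal_{t-1}]$ is a nonnegative martingale with mean one. By the inequality of \citet{ville1939}, such a martingale ever exceeds $e^x$ with probability at most $e^{-x}$.
\end{proof}

Let $\Ecal^k$ be the event that, at every pair $(s,a)$ with $N^k(s,a)\ge1$,
\begin{align}
\pm\big(\hat r^k+\hat P^k\psi_\pm(V_{h+1}^*)-\psi_\pm(Q_h^*)\big)&\le b^k
&&\text{for both signs and all }h\in[H],\label{eq:bellman}\\
\hat P^kf&\le\log Pe^f+\frac{L}{N^k}+\frac\lambda H
&&\text{for all }f:\Scal\to[-1,1].\label{eq:uniform}
\end{align}
This event depends only on the first $k-1$ episodes, so $\Ecal^k\in\Fcal_1^k$.

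\begin{lemma}\label{lem:event}
The event $\bigcap_k\Ecal^k$ fails with probability at most $3HSAe^{-\ell}$. Moreover, with probability at least $1-e^{-\ell}$,
\begin{equation}\label{eq:realized}
\frac35\sum_{k=1}^K\EE_k[U^k]\le\sum_{k=1}^KU^k+\ell\qquad\text{for all }K.
\end{equation}
\end{lemma}
\begin{proof}
Fix $(s,a)$, and let $(R_i,s_i')$ be the reward and the next state at its $i$-th visit. Suppose that $\phi$ is a fixed bounded function and that, at every visit, $e^{\phi(R_i,s_i')}$ has the same deterministic conditional mean $m$. Apply Lemma~\ref{lem:ville} to the steps of all episodes in chronological order, with the filtration $(\Fcal_h^k)$. Take $Z_t$ to be the value of $\phi$ if step $t$ visits $(s,a)$, and $Z_t=0$ otherwise. With probability at least $1-e^{-x}$,
\begin{equation}\label{eq:template}
\frac1N\sum_{i=1}^N\phi(R_i,s_i')\le\log m+\frac xN
\qquad\text{for every $k$ with }N:=N^k(s,a)\ge1.
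\end{equation}

\emph{Proof of \eqref{eq:bellman}.} Fix $h$ and a sign. Take $\phi(R,s')=\pm\lambda\psi_\pm(R+V_{h+1}^*(s'))$ and $x=\ell$. Then $e^\phi$ is an affine function of $R+V_{h+1}^*(s')\in[0,2]$, whose conditional mean is $Q_h^*(s,a)$. Hence $\log m=\pm\lambda\psi_\pm(Q_h^*(s,a))$. Since $\psi_-'\le1\le\psi_+'$, we also have $\phi(R,s')\ge\pm\lambda\big(R+\psi_\pm(V_{h+1}^*(s'))\big)$. Dividing \eqref{eq:template} by $\lambda$ gives \eqref{eq:bellman}. The union bound over $(s,a,h,\pm)$ costs $2HSAe^{-\ell}$.

\emph{Proof of \eqref{eq:uniform}.} At most $(3H/\lambda)^S$ functions $g:\Scal\to[-1,1]$ take their values in the grid $-1+(\lambda/H)\mathbb Z$. Apply \eqref{eq:template} to each of them, with $\phi(R,s')=g(s')$ and $x=L$, to get $\hat P^kg\le\log Pe^g+L/N^k$. The union bound over $(s,a,g)$ costs $SAe^{-\ell}$. Every $f$ satisfies $g\le f\le g+\lambda/H$ for one such $g$, which gives \eqref{eq:uniform}.

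\emph{Proof of \eqref{eq:realized}.} By convexity, $e^{-u}\le1-\frac35u$ on $[0,1]$, so $\log\EE_k[e^{-U^k}]\le-\frac35\EE_k[U^k]$. Apply Lemma~\ref{lem:ville} with $Z_k=-U^k$, $\Gcal_{k-1}=\Fcal_1^k$ and $x=\ell$.
\end{proof}

\subsubsection{Quasi-optimism}\label{sec:quasi}

With the minus sign, \eqref{eq:bellman} says that $\psi_-(V^*)$ is a subsolution of the recursion solved by the algorithm. Thus \EQO{} is optimistic, in the usual sense, for this slightly smaller target.

\begin{lemma}[Quasi-optimism]\label{lem:optimism}
On $\Ecal^k$, we have $V_h^k\ge\psi_-(V_h^*)\ge V_h^*-1.5\lambda$ for all $h\in[H+1]$.
\end{lemma}
\begin{proof}
The second inequality is \eqref{eq:close}. The first is trivial for $h=H+1$. If it holds for $h+1$, then at every visited pair
\[
\hat r^k+b^k+\hat P^kV_{h+1}^k\ge\hat r^k+b^k+\hat P^k\psi_-(V_{h+1}^*)\ge\psi_-(Q_h^*).
\]
Since $\psi_-(Q_h^*)\le1$, we get $Q_h^k\ge\psi_-(Q_h^*)$ at all pairs, including clipped and unvisited ones. Now maximize over actions, using that $\psi_-$ is increasing.
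\end{proof}

Expanding in $\lambda$ gives $v-\psi_-(v)=\lambda(2v-v^2/2)+O(\lambda^2)$. Up to the normalization of $\lambda$, the first term is the correction in the induction of \citet{lee2025}. Using the whole logarithm is what makes their variance computations unnecessary.

\subsubsection{Bounding the Cumulative Regret}\label{sec:regret}

Fix an episode $k$, and define the following functions on $\Scal$:
\[
G_h:=V_h^*-V_h^{\pi^k},\qquad
D_h:=\tfrac12\big(V_h^k-\psi_+(V_h^*)\big),\qquad
W_h:=G_h+4\big(e^{D_h}-1\big).
\]
The regret of the episode is $G_1(s_1^k)$. By \eqref{eq:close}, $-0.65\le D_h\le0.5$, and so
\begin{equation}\label{eq:range}
\tfrac12\le e^{D_h}\le\tfrac74,\qquad W_h\le4,\qquad W_{H+1}=0.
\end{equation}
The exponential in the potential $W$ is there to match \eqref{eq:uniform}. The factor $4$ makes the suboptimality of the chosen action cancel between the two parts of $W$.

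\begin{lemma}\label{lem:drift}
On $\Ecal^k$, let $h\in[H]$, $s\in\Scal$ and $a=\pi_h^k(s)$. If $N^k(s,a)\ge1$, then
\[
W_h(s)\le PW_{h+1}(s,a)+7x,\qquad\text{where } x:=\frac{\gamma}{N^k(s,a)}+\frac\lambda H.
\]
\end{lemma}
\begin{proof}
We omit the arguments $s$ and $(s,a)$. Let $\Delta:=V_h^*-Q_h^*\ge0$, so that $G_h=\Delta+PG_{h+1}$. Using in turn the greedy choice of $a$, inequality \eqref{eq:bellman} with the plus sign, and $\psi_+'\ge1$, we get
\begin{align*}
V_h^k&\le\hat r^k+b^k+\hat P^k\psi_+(V_{h+1}^*)+2\hat P^kD_{h+1}\\
&\le\psi_+(Q_h^*)+2b^k+2\hat P^kD_{h+1}
\ \le\ \psi_+(V_h^*)-\Delta+2b^k+2\hat P^kD_{h+1}.
\end{align*}
Rearrange and apply \eqref{eq:uniform} to $f=D_{h+1}$:
\[
D_h+\Delta/2\le b^k+\hat P^kD_{h+1}\le x+\log Pe^{D_{h+1}}.
\]
By $e^y\ge1+y$ and \eqref{eq:range},
\[
4Pe^{D_{h+1}}\ge4e^{D_h}(1+\Delta/2-x)\ge4e^{D_h}+\Delta-7x.
\]
Adding $PG_{h+1}=G_h-\Delta$ proves the claim.
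\end{proof}

\begin{lemma}\label{lem:episode}
Almost surely on $\Ecal^k$, we have $G_1(s_1^k)\le15\lambda+11\,\EE_k[U^k]$.
\end{lemma}
\begin{proof}
Condition on $\Fcal_1^k$, which determines $\Ecal^k$ and the functions $W_h$. Let $\tau$ be the first $h\in[H]$ with $\sum_{j\le h}\gamma/N^k(s_j^k,a_j^k)>1$, and let $\tau=H+1$ if there is none. The event $\{h<\tau\}$ belongs to $\Fcal_h^k$ and implies $N^k(s_h^k,a_h^k)\ge1$. Summing Lemma~\ref{lem:drift} along the trajectory over $h<\tau$ and taking expectations therefore gives
\[
W_1(s_1^k)\le\EE_k\Big[W_\tau(s_\tau^k)+7\sum_{h<\tau}\frac{\gamma}{N^k(s_h^k,a_h^k)}\Big]+7\lambda.
\]
The sum is at most $U^k$. Also $W_\tau(s_\tau^k)\le4U^k$ by \eqref{eq:range}, because $U^k=1$ whenever $\tau\le H$. Thus $W_1(s_1^k)\le11\,\EE_k[U^k]+7\lambda$. Finally, Lemma~\ref{lem:optimism} and \eqref{eq:close} give $D_1\ge-1.8\lambda$, so $W_1\ge G_1+4D_1\ge G_1-8\lambda$.
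\end{proof}

The last lemma is deterministic.

\begin{lemma}\label{lem:count}
For every $\gamma>0$ and $K\in\NN$, we have $\sum_{k=1}^KU^k\le(\gamma+2)SA\,\ell_{2,K}$.
\end{lemma}
\begin{proof}
Consider a pair visited $n\ge1$ times during episode $k$ and $N\ge0$ times before it, and let $u=\min\{1,\gamma n/N\}$. Then $uN\le\gamma n$ and $u(n+1)\le2n$. Adding these and using $1-1/y\le\log y$,
\[
u\le(\gamma+2)\frac{n}{1+N+n}\le(\gamma+2)\log\frac{1+N+n}{1+N}.
\]
Now $U^k$ is at most the sum of the numbers $u$ over the pairs visited in episode $k$. Summing over $k$, the logarithms telescope, and
\[
\sum_{k=1}^KU^k\le(\gamma+2)\sum_{s,a}\log\big(1+N^{K+1}(s,a)\big)\le(\gamma+2)SA\,\ell_{2,K}.
\]
The last step is Jensen's inequality, as the counts add up to $KH$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
Both conclusions of Lemma~\ref{lem:event} hold except with probability $4HSAe^{-\ell}<\delta$. When they do, Lemma~\ref{lem:episode}, inequality \eqref{eq:realized} and Lemma~\ref{lem:count} bound the regret, in its original units, by
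\begin{equation}\label{eq:total}
\frac{\Regret(K)}{H}\le15\lambda K+\frac{55}{3}\big((\gamma+2)SA\,\ell_{2,K}+\ell\big).
\end{equation}
Since $\log y\le y$, we have $S\log\frac{3H}{\lambda}=S\log(24HS)+S\log\frac1{8S\lambda}\le S\ell+\frac1{8\lambda}$. With $\ell\ge3$, this gives
\begin{equation}\label{eq:gamma}
\gamma+2\le\frac{25}{24}\cdot\frac\ell\lambda+3S\ell.
\end{equation}
Insert \eqref{eq:gamma} into \eqref{eq:total} and use $\frac{55}{3}\cdot\frac{25}{24}<20$.
\end{proof}

\section{Conclusion}

The regret bounds of \EQO{} follow from Ville's inequality, the usual optimism induction and one drift inequality. The variance arguments of earlier proofs are replaced by a logarithmic change of scale, which costs $O(\lambda H)$ per episode and turns the Bellman equation into an exact identity for exponential moments. We have treated the two regret theorems of \citet{lee2025}; their PAC guarantees are not revisited here.

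\appendix

\section{Proofs of Theorems~\ref{thm:fixed} and~\ref{thm:anytime}}\label{app:theorems}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
Apply Proposition~\ref{prop:main} with $\lambda=H\ell_1/c\le1/7$, and let $T=\sqrt{SAK\ell_1\ell_{2,K}}$. The definition of $c$ gives
\[
15\lambda K\le\frac{15}{1.4}T\le11T,\qquad
\frac{20SA\ell_1\ell_{2,K}}{\lambda}=\frac{20c}{H}SA\,\ell_{2,K}\le28T+140SA\,\ell_1\ell_{2,K}.
\]
The resulting constants are $11+28=39$ and $140+55=195$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:anytime}]
Let $\lambda_k=H\ell_{1,k}/c_k\le1/7$. In episode $k$, define $\psi_\pm$, $L$, $\gamma=\gamma_k$, $U^k$ and $\Ecal^k$ as in Section~\ref{sec:analysis}, with $(\lambda_k,\ell_{1,k})$ in place of $(\lambda,\ell)$. Lemmas~\ref{lem:optimism}--\ref{lem:episode} and inequality~\eqref{eq:gamma} concern a single episode, so they hold unchanged.

The pair $(\lambda_k,\ell_{1,k})$ is deterministic and constant on each block $2^{j-1}\le k<2^j$. The proof of Lemma~\ref{lem:event} does not depend on how actions are chosen. Applied with the parameters of block $j$, it shows that all events $\Ecal^k$ of that block hold except with probability $3HSAe^{-\ell_{1,k}}=\delta/(8j^2)$. The proof of \eqref{eq:realized} uses only that $U^k$ is adapted and lies in $[0,1]$, so \eqref{eq:realized} holds with $\ell=\ell_1$ except with probability $\delta/24$. These probabilities sum to less than $\delta$. Assume from now on that none of these failures occurs.

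Fix $K$, and let $T=\sqrt{SAK\ell_{1,K}\ell_{2,K}}$. Since $k/\ell_{2,k}$ is increasing in $k$, every $k\le K$ satisfies
\[
\frac{\ell_{1,k}}{\lambda_k}=\frac{c_k}{H}\le\bar c:=7\ell_{1,K}+\frac{1.4\,T}{SA\,\ell_{2,K}}.
\]
Hence $\max_{k\le K}\gamma_k+2\le\frac{25}{24}\bar c+3S\ell_{1,K}$ by \eqref{eq:gamma}. As $U^k$ is nondecreasing in $\gamma$, Lemma~\ref{lem:count} applies with this maximum. The derivation of \eqref{eq:total} now yields
\begin{align*}
\frac{\Regret(K)}{H}&\le15\sum_{k=1}^K\lambda_k+20\,\bar c\,SA\,\ell_{2,K}+55S^2A\,\ell_{1,K}(1+\ell_{2,K})\\
&\le15\sum_{k=1}^K\lambda_k+28T+195S^2A\,\ell_{1,K}(1+\ell_{2,K}).
\end{align*}
Finally, $k_2\ge k/2$ gives $\lambda_k\le\frac1{1.4}\sqrt{2SA\ell_{1,K}\ell_{2,K}/k}$. Together with $\sum_{k\le K}k^{-1/2}\le2\sqrt K$, this shows that $15\sum_{k\le K}\lambda_k\le\frac{30\sqrt2}{1.4}T\le31T$, which completes the proof.
\end{proof}

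\end{document}
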